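# Weighted Pivoting for Rank Revealing Tournaments on Arbitrary Trees and for Sparse LU Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we show that weights attached to the pivot candidates remove the exponential dependence on the number of columns $n$ from the worst case bounds of tournament pivoting, and of row pivoting with bounded fronts. We present a deterministic tournament that passes $2k$ columns from each match to the next. For every reduction tree and every matrix of rank at least $k$, it computes a rank-$k$ revealing QR or LU factorization with bounds polynomial in the dimensions. On a flat tree it satisfies the same asymptotic flop bound as standard tournament pivoting, whose loss can be exponential. For sparse LU factorization we give a row pivoting rule with growth factor at most $(1+n/s)^{2s}$ when $L$ has at most $s$ subdiagonal nonzeros per column, and a rule with growth factor at most $34^{2(b-1)}n^2$ when the frontwidth is at most $b$. Among deterministic rules that do not see the columns to the right of the pivot column, the logarithms of both bounds are optimal up to constant factors. All results assume exact arithmetic.

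**Key words.** Rank revealing, LU and QR factorizations, tournament pivoting, sparse matrices, growth factor

**AMS subject classifications.** 65F05, 65F25, 65F50

## 1. Introduction

In this paper we study pivoting strategies that look at a few candidates at a time and never revise a decision. Such strategies are used for sparse matrices because they limit fill and communication. Their weakness is that the losses of successive decisions can multiply. We ask whether this can be avoided in two settings: tournament pivoting for low rank approximation, and row pivoting for sparse LU factorization.

Consider first a factorization of $A\in\mathbb R^{m\times n}$ of the form

$$AP_c=Q\begin{pmatrix}R_{11}&R_{12}\\&R_{22}\end{pmatrix},\qquad R_{11}\in\mathbb R^{k\times k}.\tag{1.1}$$

It is rank revealing with factor $q$ if, for $1\le i\le k$ and $1\le j\le\min(m,n)-k$,

$$\sigma_i(A)\le q\,\sigma_i(R_{11}),\qquad \sigma_j(R_{22})\le q\,\sigma_{k+j}(A).\tag{1.2}$$

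Gu and Eisenstat [12] obtain a polynomial $q$ by exchanging columns anywhere in $A$; see [7] for a recent account. Tournament pivoting [8] instead follows a reduction tree, and each match keeps $k$ of $2k$ candidates. Grigori, Cayrols and Demmel [11] use it to build LU_CRTP, a truncated LU factorization of a sparse matrix. Their bounds depend on a parameter $F$ that can grow by a factor proportional to $k$ at each level. The bound is therefore quasi-polynomial for a binary tree, and exponential in $n/k$ for the flat tree that is natural in the sequential case.

The exponential loss does occur. Take $k=2$ and the columns $a_t=(2^t,(-3/4)^t)^T$, one new column per match. Since $a_{t+1}=\frac54a_t+\frac32a_{t-1}$, the two newest columns always form the pair of largest volume. Writing $a_1$ in terms of $a_{n-1},a_n$ requires coefficients of 1-norm at least $(4/3)^{n-2}$.

Sparse LU factorization has the same difficulty. For band matrices the growth factor of partial pivoting is bounded in terms of the bandwidth [4]. But Wright [17] found boundary value problems for which it is exponential in $n$, although the fronts have bounded size. Shah and Urschel [14] study exponential growth for sparse matrices further. They also prove that every nonsingular matrix has some row permutation with polynomial growth, by an existence argument based on coupling volume sampling distributions.

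Our first result is a tournament, QR_WTP, in which each match passes on $k+p$ columns, their weights, and a triangular matrix of order $k+p$. For $\operatorname{rank}A\ge k$, $0\le p\le k$, and any tree with $M$ matches and height $h$, it achieves

$$F\le 3h\sqrt{1+4kp}\;\bigl(2n+(k+p)M\bigr)^{2+2k/(p+1)}.\tag{1.3}$$

With $p=k$ this is polynomial for every tree. The reason is a potential function that is additive when candidates are merged and does not increase when they are discarded, so nothing compounds from level to level.

Our second result applies the same principle to sparse LU factorization with a fixed column order. We determine the best worst case growth factor of deterministic row pivoting, where the pivot may be any function of the current and the preceding columns.

| Restriction | Attained by weighted pivoting | Unavoidable for every rule |
|---|---|---|
| at most $s$ subdiagonal nonzeros per column of $L$, $1\le s<n$ | $(1+n/s)^{2s}$ | $(1+n/s)^{cs}$ |
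| frontwidth at most $b$, $2\le b\le n$ | $34^{2(b-1)}n^2$ | $\max(n,\,2^{c(b-1)})$ |

Here $c>0$ is an absolute constant. In particular, the growth on Wright's matrices becomes $O(n^2)$.

The second rule also gives a one-pass tournament with exactly $k$ survivors and $F\le\sqrt k\,34^{2k}n^2$. We show that for deterministic one-pass selection the exponential in $k$ is then necessary, and that a polynomial $F$ requires $p+1=\Omega(k/\log n)$.

The closest earlier methods hold more columns or need a balanced tree. For a matrix of rank $k$, applying the sparsification of [2] at each match loses a constant factor per level, which is affordable on a balanced tree. The technique of [3] extends this to a single pass by holding $O(k\log n)$ columns. The deterministic online coresets of [16] have a logarithmic overhead as well, and the randomized method of [5] holds $O(k\log k)$ columns. We know of no earlier deterministic bound that is polynomial for every tree with $O(k)$ survivors.

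Several of our ingredients are known. Concave row norm penalties with reweighted least squares are used for sparse recovery in [6], and greedy deletion by rank one updates is used in [1]. The weights in section 4 are the comparison matrix bound for $L^{-1}$ [13]. The lower bounds use radial isotropic position [9, 15].

Section 2 recalls the results that we need. Section 3 presents QR_WTP and its cost, section 4 the sparse pivoting rules, and section 5 the lower bounds.

## 2. Background

### 2.1. Notation

We use Matlab notation, and $\|A\|_{max}=\max_{i,j}|A_{ij}|$. For a set $J$ of columns, $\operatorname{vol}(J)=\det(A(:,J)^TA(:,J))^{1/2}$. We write $J-j+a$ for $J$ with column $j$ replaced by the vector $a$. Singular values with index beyond the rank are zero.

### 2.2. Rank revealing factorizations

Let $J$ be a set of $k$ independent columns, with thin QR factorization $A(:,J)=Q_1R_{11}$. Define the norm

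$$\|x\|_J^2=\|R_{11}^{-1}Q_1^Tx\|_2^2+\frac{\|(I-Q_1Q_1^T)x\|_2^2}{\sigma_{min}(R_{11})^2}.\tag{2.1}$$

The columns in $J$ are orthonormal in this norm, and $\|x\|_J\le\|x\|_2/\sigma_{min}(R_{11})$. We say that $J$ *has parameter* $F$ if $\|a\|_J\le F$ for every column $a$ of $A$. This is condition (2.5) of [11].

Let $\gamma_j(a)=\operatorname{vol}(J-j+a)/\operatorname{vol}(J)$, and let $\omega_j$ be the 2-norm of row $j$ of $R_{11}^{-1}$. By [12, Lemma 3.1],

$$\gamma_j(a)^2=(R_{11}^{-1}Q_1^Ta)_j^2+\omega_j^2\,\|(I-Q_1Q_1^T)a\|_2^2 .$$

Since $\sum_j\omega_j^2\ge\sigma_{min}(R_{11})^{-2}$, we obtain

$$\|a\|_J^2\le\sum_{j\in J}\gamma_j(a)^2.\tag{2.2}$$

**Theorem 2.1** (Gu and Eisenstat [12]). *Let $\operatorname{rank}A\ge k$ and $f>1$. The strong RRQR algorithm finds $J$ with $\gamma_j(a)\le f$ for all $j\in J$ and all columns $a$. For such $J$, (1.2) holds with $q=\sqrt{1+f^2k(n-k)}$.*

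**Theorem 2.2** ([8], [11, Theorems 2.3 and 3.1]). *If $J$ has parameter $F$, then (1.2) holds with $q=\sqrt{1+F^2(n-k)}$. Suppose also that $k$ rows are selected which, as columns of $Q_1^T$, have parameter $F$. Let $\bar A_{11}$ be the selected $k\times k$ block of the permuted matrix $\bar A$, and $S(\bar A_{11})$ its Schur complement. Then the rows of $\bar A_{21}\bar A_{11}^{-1}$ have 2-norm at most $F$, and*

$$\sigma_i(A)\le q'\sigma_i(\bar A_{11}),\qquad\sigma_j(S(\bar A_{11}))\le q'\sigma_{k+j}(A),$$

*where $q'=\sqrt{(1+F^2(n-k))(1+F^2(m-k))}$.*

### 2.3. LU factorization with row pivoting

Let $A$ be square and nonsingular. A row is *active* until it has been used as a pivot. At step $t$, let $u_j$ be the current entry of active row $j$ in column $t$. A pivot $i$ with $u_i\ne0$ is chosen, and $u_j/u_i$ times row $i$ is subtracted from every other active row $j$. The growth factor $g$ is the largest modulus of an entry at any stage, divided by $\|A\|_{max}$. A *deterministic rule* chooses $i$ as a function of $n$ and the first $t$ columns of $A$.

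The *column count* of the elimination is the largest number of subdiagonal nonzeros in a column of $L$. An upper bound valid for all pivot sequences can be computed symbolically [10].

An active row is *live* at step $t$ if it has a nonzero in one of the first $t$ columns of $A$. Active rows that are not live have $u_j=0$ and have never been modified. The *frontwidth* is the largest number of live rows, and it does not depend on the pivots.

## 3. QR_WTP: tournament pivoting with weights

### 3.1. The algorithm

A reduction tree is any rooted tree whose leaves are the columns of $A$. Its $M$ internal nodes are the matches, and $h$ is the largest number of matches on a path from a leaf to the root. Fix $0\le p\le k$ and put

$$\alpha=\frac{p+1}{2k+p+1}\le\frac12,\qquad N=2n+(k+p)M,\qquad \zeta=N^{1+k/(p+1)}.$$

Each node outputs a set $S$ of columns, weights $w_j\ge1$ for $j\in S$, and a matrix $Z$ with rows indexed by $S$. The matrix $Z$ expresses the earlier candidates, approximately, in terms of the survivors. A leaf outputs its column, the weight 1, and a matrix with one row and no columns.

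---

**Algorithm 1** One match of QR_WTP

**Input** the outputs $(S_c,w_c,Z_c)$ of the children

1. Let $S=\bigcup_cS_c$, with the inherited weights. Set $Z=[\operatorname{diag}(Z_1,Z_2,\dots),\ I]$, $C=A(:,S)$ and $H=CZ$.
2. Let $U$ contain the $\min(k,\operatorname{rank}C)$ leading left singular vectors of $H$. Set $V=U^TC$, with columns $v_j$, and $Y=VZ$. Below, $G$ denotes the current value of $\sum_{j\in S}w_jv_jv_j^T$.
3. **While** $|S|>k+p$:
   - choose $j\in S$ minimizing $\pi=w_jv_j^TG^{-1}v_j$, and set $\eta=w_j\|Y^TG^{-1}v_j\|_2^2$;
   - **if** $\eta\le(1-\pi)w_j^\alpha$, remove $j$ from $S$; **else** double $w_j$.
4. **Return** $S$, $w$, and the matrix $Z'$ with rows $Z'(j,:)=w_jv_j^TG^{-1}Y$.

---

After the match at the root, the final $k$ columns are selected from its survivors by strong RRQR with $f=2$.

We analyze the algorithm through the potential

$$\Psi=\sum_{j\in S}\Bigl(w_j^\alpha+\frac{\|Z(j,:)\|_2^2}{w_j}\Bigr).$$

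**Lemma 3.1.** *All matches terminate, and the whole tournament performs at most $6N/\alpha$ doublings. All weights are at most $N^{1/\alpha}$, and in every match $\|Z\|_F\le\zeta$ and $\|Z'\|_F\le\zeta$.*

*Proof.* Perform the matches in any order in which children precede parents, and sum $\Psi$ over the outputs not yet consumed. The sum is initially $n$. Merging does not change it, and the identity block in step 1 adds at most $|S|$. The total number of candidates over all matches is at most $n+(k+p)M$. Hence the initial value and all these additions total at most $N$. We show that steps 2 to 4 do not increase the potential.

The matrix $V$ has full row rank, so $G$ is invertible. Among all solutions of $VZ=Y$, the formula in step 4 minimizes $\sum_j\|Z(j,:)\|_2^2/w_j$, and the minimum is $\operatorname{tr}(Y^TG^{-1}Y)$. It therefore suffices to follow

$$\sum_{j\in S}w_j^\alpha+\operatorname{tr}(Y^TG^{-1}Y)\tag{3.1}$$

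through the loop.

The numbers $w_jv_j^TG^{-1}v_j$ sum to at most $k$, so $\pi\le k/(k+p+1)<1$. In particular $G$ stays invertible if $j$ is removed. By the Sherman–Morrison formula, multiplying $w_j$ by $t\ge0$ changes the trace in (3.1) by

$$-\frac{(t-1)\eta}{1+(t-1)\pi}.$$

A removal thus changes (3.1) by $\eta/(1-\pi)-w_j^\alpha\le0$. A doubling occurs only if $\eta>(1-\pi)w_j^\alpha$, and it changes (3.1) by

$$(2^\alpha-1)w_j^\alpha-\frac{\eta}{1+\pi}\le\Bigl(2^\alpha-1-\frac{1-\pi}{1+\pi}\Bigr)w_j^\alpha\le-\frac\alpha6 .$$

Here we used $(1-\pi)/(1+\pi)\ge\alpha$, $w_j\ge1$, and $2^\alpha-1\le2(\sqrt2-1)\alpha$ for $\alpha\le1/2$.

This bounds the number of doublings and shows that the potential never exceeds $N$. Hence $w_j\le N^{1/\alpha}$, and $\|Z\|_F^2\le N\max_jw_j\le N^{1+1/\alpha}=\zeta^2$. The same holds for $Z'$. □

### 3.2. Bounds on the singular values

**Theorem 3.2.** *Let $\operatorname{rank}A\ge k$ and $0\le p\le k$. For every reduction tree, the $k$ columns selected by QR_WTP have parameter*

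$$F\le3h\sqrt{1+4kp}\;N^{2+2k/(p+1)}.$$

*Proof.* Consider one match. Let $C'$ be its surviving columns and $H'=C'Z'$. Step 4 gives $U^TH'=Y=U^TH$, and so $\sigma_k(H')\ge\sigma_k(H)$. The matrix $H$ of the parent contains $H'$ as a set of columns, so $\sigma_k$ is nondecreasing along every path to the root. If $C_*$ denotes the survivors of the root, then Lemma 3.1 gives, for every match,

$$\sigma_k(H)\le\zeta\,\sigma_k(C_*).\tag{3.2}$$

Because of the identity block in step 1, $H$ contains all the candidates as columns. Hence $\|(I-UU^T)C'\|_2\le\|(I-UU^T)H\|_2=\sigma_{k+1}(H)$. Since $U^T(H-H')=0$,

$$\|H-H'\|_2\le\|(I-UU^T)H\|_2+\|(I-UU^T)C'Z'\|_2\le(1+\zeta)\sigma_{k+1}(H)\le2\zeta^2\sigma_k(C_*).$$

A column $a$ of $A$ appears exactly as a column of $H$ in its first match. We follow that column through the at most $h$ matches up to the root, and obtain

$$a=C_*z+e,\qquad\|z\|_2\le\zeta,\qquad\|e\|_2\le2h\zeta^2\sigma_k(C_*).\tag{3.3}$$

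If $\sigma_k(C_*)$ were zero, (3.3) would give $\operatorname{rank}A<k$. So the final selection $J$ is well defined.

Put $\theta=\sqrt{1+4kp}$. Theorem 2.1, applied to $C_*$, gives $\sigma_k(C_*)\le\theta\,\sigma_{min}(R_{11})$. In the norm (2.1), the $k$ selected columns of $C_*$ are orthonormal. By (2.2), each of its at most $p$ other columns has squared norm at most $4k$. Hence $\|C_*z\|_J\le\theta\|z\|_2$, and (3.3) yields

$$\|a\|_J\le\theta\zeta+2h\zeta^2\theta\le3h\theta\zeta^2 .\qquad\square$$

For $p=k$ the bound is polynomial in $n$ and $k$ on every tree in which each match has at least two children, because then $h\le M<n$.

The usual trees give a simpler formula. We call a tree *blocked* if the columns are divided into blocks of $2k$, one of which may be smaller, and each match has two inputs. Each input is a block or the output of another match. Flat and binary trees are of this kind.

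**Corollary 3.3.** *Let $\operatorname{rank}A\ge k$, $p=k$ and $n>2k$. On every blocked tree, QR_WTP selects columns with parameter $F\le272\,n^5$. If both tournaments of LU_CRTP are replaced by QR_WTP on blocked trees, and $m>2k$, then the LU bounds of Theorem 2.2 hold with $F=272\max(m,n)^5$.*

*Proof.* We have $h\le M\le n/(2k)$, $N\le3n$ and $\sqrt{1+4k^2}\le\sqrt5\,k$, and the exponent in Theorem 3.2 is less than 4. For the rows, apply the same bound to $Q_1^T$. □

### 3.3. Complexity analysis

Let $p=k$, let the tree be blocked, and suppose that $A$ has no zero columns. Algorithm 1 depends on $Z$ only through $ZZ^T$, so $Z$ can be stored as a triangular factor. A message then consists of $2k$ columns of $A$ and $O(k^2)$ further words. There is one message per edge of the tree, as in standard tournament pivoting.

A match starts with a sparse QR factorization $C=QR$ of at most $4k$ columns of $A$. The matrices $V$ and $Y$ are obtained from $R$ and the SVD of $RZ$, which we count as $O(k^3)$ flops. Each iteration of step 3 updates $G^{-1}$ and all the values $\pi$ by rank one formulas, in $O(k^2)$ flops.

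Since $\alpha>1/3$, there are at most $n$ removals and $54n$ doublings in total. The dense work of all matches is therefore $O(nk^2)$. For parallel execution, note that a weight is doubled at most $3\log_2N$ times, so a single match performs $O(k^3\log n)$ dense flops. The root also performs one strong RRQR factorization of order $2k$.

The sparse factorizations are those analyzed in [11, section 4], with $k$ replaced by $2k$. On a flat tree, with the columns sorted by increasing number of nonzeros, they cost $O(k^2nnz(A))$ flops. The flat tournament therefore costs $O(k^2nnz(A))$ flops in total, which is the bound given in [11] for the unweighted tournament.

## 4. Weighted row pivoting for sparse LU factorization

We now attach weights to the rows of a nonsingular $n\times n$ matrix. Each weight starts at 1. When row $i$ is the pivot, the other active rows receive

$$w_j'=w_j+|u_j/u_i|\,w_i.\tag{4.1}$$

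By induction, the entries of row $j$ are always bounded by $w_j\|A\|_{max}$. Moreover, the final weights satisfy $w_j=1+\sum_{t<j}|L_{jt}|w_t$, with the rows in pivot order. If $w_{max}$ is the largest weight, then

$$g\le w_{max},\qquad \bigl\||L||U|\bigr\|_{max}\le2w_{max}\|A\|_{max}.\tag{4.2}$$

The second quantity is the one that enters the backward error bound [13]. It matters here because our multipliers may exceed 1.

### 4.1. Matrices with small column counts

**Theorem 4.1.** *Let $s\ge1$ and $\alpha=1/(2s)$. At each step choose the pivot that maximizes $|u_j|/w_j^{1-\alpha}$. If the column count of the resulting elimination is at most $s$, then $w_{max}\le(1+n/s)^{2s}$.*

*Proof.* The choice of $i$ gives $|u_j/u_i|\le(w_j/w_i)^{1-\alpha}$, so $w_j'\le w_j\bigl(1+(w_i/w_j)^\alpha\bigr)$. By concavity,

$$(w_j')^\alpha\le w_j^\alpha+\alpha w_i^\alpha.\tag{4.3}$$

At most $s$ weights change, and row $i$ leaves. So the sum of $w_j^\alpha$ over the active rows decreases by at least $w_i^\alpha/2$. This sum starts at $n$, and hence the sum of $w_i^\alpha$ over all pivots is at most $2n$. Summing (4.3) over the steps gives $w_j^\alpha\le1+2\alpha n=1+n/s$. □

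The rule costs $O(nnz(L))$ additional operations, counting powers as operations. It uses no column permutation, so the symbolic bounds on fill from [10] still apply.

### 4.2. Matrices with small frontwidth

When the frontwidth is bounded, the exponent of $n$ can be made independent of it. We keep the live rows in a list, numbered $1,2,\dots$ in order of arrival, and renumber them after each deletion. Define

$$\beta_j=34^{\,j-1}\sqrt{w_j},\qquad B_j=\sum_{l\ge j}\beta_l,$$

and choose

$$i\in\arg\max_j\ |u_j|\,B_j^{7/4}/w_j.\tag{4.4}$$

**Theorem 4.2.** *Consider a list of weights whose length never exceeds $b$, subject to two operations. The first appends the weight 1, and is performed at most $n$ times. The second receives arbitrary numbers $u_j$, not all zero, chooses $i$ by (4.4), applies (4.1), and deletes $i$. Then every weight is at most $34^{2(b-1)}n^2$. In particular this bounds $w_{max}$ in (4.2) for every nonsingular matrix of frontwidth at most $b$.*

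*Proof.* Appending adds at most $34^{b-1}$ to $B_1$. We show that the second operation does not increase $B_1$. By (4.4),

$$w_j'\le w_j\bigl(1+(B_i/B_j)^{7/4}\bigr).$$

The entries $j<i$ keep their positions. Using $\sqrt{1+x}\le1+x/2$ and $\beta_j=B_j-B_{j+1}$, their total contribution increases by at most

$$\frac12B_i^{7/4}\sum_{j<i}\beta_jB_j^{-7/4}\le\frac12B_i^{7/4}\int_{B_i}^\infty x^{-7/4}dx=\frac23B_i .$$

The entries $j\ge i$ contributed $B_i$ before the step. Entry $i$ is deleted, and the later ones move forward by one position. Since $B_j\le B_i$ for these entries, their new total contribution is at most

$$\frac{\sqrt2}{34}B_i^{7/8}\sum_{j>i}\beta_jB_j^{-7/8}\le\frac{\sqrt2}{34}B_i^{7/8}\int_0^{B_i}x^{-7/8}dx=\frac{8\sqrt2}{34}B_i<\frac13B_i .$$

So $B_1$ does not increase, and $\sqrt{w_j}\le B_1\le34^{b-1}n$ at all times. □

### 4.3. A flat tournament with exactly $k$ survivors

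The same rule selects columns from an arbitrary $m\times n$ matrix. We read the columns one at a time and keep a list $S$ of at most $k$ independent columns. A new column $z$ is appended with weight 1. If $|S|<k$ and $z\notin\operatorname{span}S$, nothing else is done. Otherwise we put

$$u_j=\operatorname{vol}\bigl((S\cup\{z\})\setminus\{j\}\bigr),\qquad j\in S\cup\{z\},$$

and apply the second operation of Theorem 4.2. This is possible because $u_z>0$. Since the chosen $u_i$ is positive, the survivors remain independent.

**Theorem 4.3.** *If $\operatorname{rank}A\ge k$, the final $k$ columns satisfy $\gamma_j(a)\le34^{2k}n^2$ for every survivor $j$ and every column $a$. They therefore have parameter $F\le\sqrt k\,34^{2k}n^2$.*

*Proof.* While $|S|<k$, the set $S$ spans all the columns read, so the final set has $k$ elements. By Theorem 4.2 with $b=k+1$, and by (2.2), it suffices to maintain $\gamma_j(a)\le w_j$ for all columns $a$ read so far. Here $\gamma_j$ is defined with respect to the current $S$.

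Suppose that $z$ is appended without a deletion. For an earlier column $a\in\operatorname{span}S$, the numbers $\gamma_j(a)$ are the moduli of its coordinates. They do not change, and $\gamma_z(a)=0$. Whenever $z$ survives, its own values are 0 or 1. If $z$ is deleted, then $S$ is unchanged and $\gamma_j(z)=u_j/u_z\le w_j'$.

It remains to consider an earlier column $a$ when $z$ replaces $i\in S$. The new value for $z$ is $\gamma_z'(a)=\gamma_i(a)u_z/u_i\le w_z'$.

For $j\in S\setminus\{i\}$ we use the following inequality for areas of parallelograms:

$$|x\wedge y|\,|z\wedge a|\le|x\wedge a|\,|y\wedge z|+|x\wedge z|\,|y\wedge a|.\tag{4.5}$$

It is homogeneous in each vector. For unit vectors $|x\wedge y|=\|xx^T-yy^T\|_F/\sqrt2$, so (4.5) is Ptolemy's inequality in a Euclidean space.

Apply (4.5) to the components of the columns $i,j,z,a$ orthogonal to $T=S\setminus\{i,j\}$, and multiply by $\operatorname{vol}(T)^2$. With $S'=S-i+z$ this gives

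$$\operatorname{vol}(S)\operatorname{vol}(S'-j+a)\le\operatorname{vol}(S-j+a)\,u_i+u_j\operatorname{vol}(S-i+a).$$

Dividing by $\operatorname{vol}(S)u_i$ yields $\gamma_j'(a)\le\gamma_j(a)+(u_j/u_i)\gamma_i(a)\le w_j'$. □

## 5. Lower bounds

In this section we construct an adversary that chooses each column after seeing the previous pivot. Throughout, $r=2^{13}$. We make no attempt to optimize constants.

### 5.1. A lemma on densities

**Lemma 5.1.** *Let $\varphi$ be a square integrable probability density on $\mathbb R^r$. There is a norm $\|y\|_\varphi=\|Ty\|_2$, with $T$ nonsingular, that has the following property. Let $y$ have density $\varphi$, let $\xi$ be independent and uniform on $[-1,1]$, and let $v$ be fixed with $\|v\|_\varphi\ge1$. Then the density $\varphi'$ of $y-\xi\|y\|_\varphi v$ satisfies $\|\varphi'\|_2^2\le\frac12\|\varphi\|_2^2$.*

*Proof.* Let $\nu$ be the probability measure with density proportional to $\varphi^2$. We first choose $T$ so that

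$$\int\frac{(e^TTy)^2}{\|Ty\|_2^2}\,d\nu(y)\le\frac2r\qquad\text{for every unit vector }e.\tag{5.1}$$

Minimize $\int\log(\|Ty\|_2/\|y\|_2)\,d\nu$ over $\det T=1$. By absolute continuity there is $\delta\in(0,1)$ such that $\nu\{|e^Ty|\le\delta\|y\|_2\}\le1/(2r)$ for all unit $e$. Taking for $e$ the leading right singular vector of $T$, and using $\sigma_r(T)\ge\sigma_1(T)^{1-r}$, we see that the integral is at least $\log\delta+\frac12\log\sigma_1(T)$. So a minimizer exists.

Differentiating along $e^{tK}T$, with $K$ symmetric and traceless, shows that the left side of (5.1) equals $1/r$ at the minimizer. Nearby matrices also satisfy (5.1). To make the choice measurable, we take the first such matrix in a fixed enumeration of the nonsingular rational matrices.

The ratio $\|\varphi'\|_2/\|\varphi\|_2$ is invariant under linear changes of variable. We may thus assume that $T=I$ and $v=\lambda e_1$ with $\lambda\ge1$. Write $y=(a,\bar y)$ and fix $\bar y$. Only the first coordinate changes, and given $y$ it becomes uniform on an interval of length at least $2\|y\|_2$. The product of two such uniform densities has integral at most the smaller of their heights. Therefore

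$$\int\varphi'(a,\bar y)^2da\le\iint\frac{\varphi(a,\bar y)\,\varphi(a',\bar y)}{2\max(\|(a,\bar y)\|_2,\|(a',\bar y)\|_2)}\,da\,da'.$$

We use $2\varphi(a,\bar y)\varphi(a',\bar y)\le\varphi(a,\bar y)^2|a/a'|^{1/2}+\varphi(a',\bar y)^2|a'/a|^{1/2}$ and the symmetry of the kernel. The right side is then at most

$$\int\varphi(y)^2|a|^{1/2}\int\frac{|a'|^{-1/2}\,da'}{2\max(\|y\|_2,|a'|)}\,da=4\int\varphi(y)^2\Bigl(\frac{|a|}{\|y\|_2}\Bigr)^{1/2}da.$$

Integrating over $\bar y$, and applying Jensen's inequality and (5.1), gives $\|\varphi'\|_2^2\le4(2/r)^{1/4}\|\varphi\|_2^2=\frac12\|\varphi\|_2^2$. □

### 5.2. Row pivoting

The adversary only presents columns that vanish on all earlier pivot rows. The earlier steps do not alter such a column, so the adversary can prescribe any nonzero vector $u$ on the active rows. Columns are scaled to have entries of modulus at most 1, which does not affect the multipliers. A unit vector forces a given row to be the pivot and changes no other row.

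We record the row operations in row vectors $x_j\in\mathbb R^n$. They start as $e_j^T$ and are updated by $x_j\leftarrow x_j-(u_j/u_i)x_i$.

A *family of level $\rho$* consists of a set $J$ of active rows, a set of indices $D\supseteq J$ called its *block*, and a vector $z\in[-1,1]^n$. We require that $z$ and all $x_j$ with $j\in J$ are supported in $D$, and that $|x_jz|\ge\rho$ for all $j\in J$. A union of families of level $\rho$ with disjoint blocks is again such a family, since we can add their vectors $z$.

Once it has a nonempty family of level $\rho$, the adversary can force $g\ge\rho$. It eliminates all rows except one $j\in J$ by unit vectors, and takes $z$ as the last column. The matrix is nonsingular, and its last pivot is $x_jz$.

**Lemma 5.2.** *There is $\mu_0$ such that the following holds for every multiple $\mu\ge\mu_0$ of $4r$. Suppose that we are given $r+1$ families of size $\mu$ and level $\rho$ with disjoint blocks. Whatever pivots are chosen, the adversary can produce a family of size $\mu/(4r)$ and level $2^{\mu/(4r)}\rho$, whose block is the union of the given blocks. It uses only columns supported on the $(r+1)\mu$ given rows.*

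*Proof.* Draw a table of independent numbers $\xi_{jt}$, uniform on $[-1,1]$, for each given row $j$ and each $t\le r+\mu/2$.

At steps $t=1,\dots,r$, present $u_j=\xi_{jt}$ on the families that have not yet contained a pivot, and zero elsewhere. Number the families so that pivot $i_t$ lies in family $t$, and let $z_t$ be the vector of that family. Let $J$ be the family that remains. For each row define

$$y_j=(x_jz_1,\dots,x_jz_r)\in\mathbb R^r.$$

Initially $y_j=0$ for $j\in J$. Step $t$ replaces $y_j$ by $y_j-u_jv_t$, where $v_t=y_{i_t}/u_{i_t}$ is evaluated at that step.

At step $t\le r$, the pivot row is supported in the first $t$ blocks, and the earlier pivot rows are supported in the first $t-1$. So the matrix with columns $v_1,\dots,v_r$ is triangular, with diagonal entries of modulus at least $\rho$. Let $\varphi_r$ be the density of $-\sum_{t\le r}\xi_tv_t$ for independent uniform $\xi_t$. It is uniform on a set of volume at least $(2\rho)^r$, and hence $\|\varphi_r\|_2^2\le(2\rho)^{-r}$.

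At steps $t=r+1,\dots,r+\mu/2$, present

$$u_j=\xi_{jt}\|y_j\|_{\varphi_{t-1}}$$

on the active rows of $J$, and zero elsewhere. Then $\|v_t\|_{\varphi_{t-1}}=1/|\xi_{i_tt}|\ge1$. Let $\varphi_t$ be the density obtained from $\varphi_{t-1}$ and $v_t$ as in Lemma 5.1. It is determined by $v_1,\dots,v_t$, so the adversary knows it in time for the next step. The last density $\varphi$ satisfies $\|\varphi\|_2^2\le2^{-\mu/2}(2\rho)^{-r}$.

Now fix one possible sequence of pivots, and run the process with that sequence. Almost surely all its pivots are nonzero. Condition on the table entries of its pivot rows. These determine all the $v_t$ and $\varphi_t$. The final vectors $y_j$ of the $\mu/2$ other rows of $J$ are then independent, with density $\varphi$. With $\Lambda=2^{\mu/(4r)}$, the Cauchy–Schwarz inequality gives

$$\Pr\bigl(\|y_j\|_\infty\le\Lambda\rho\bigr)\le\|\varphi\|_2\,(2\Lambda\rho)^{r/2}\le2^{-\mu/8}.$$

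The probability that this happens for more than $\mu/4$ of these rows is at most $2^{\mu/2-\mu^2/32}$. There are at most $((r+1)\mu)^{r+\mu/2}$ pivot sequences. For $\mu\ge\mu_0$ the product of these two numbers is less than 1.

Hence there is one table for which, under every pivot sequence, at least $\mu/4$ active rows have $\|y_j\|_\infty>\Lambda\rho$. The adversary uses this table. At least $\mu/(4r)$ of those rows are large in the same coordinate $t$, and with $z_t$ they form the required family. □

**Theorem 5.3.** *There is an absolute constant $c>0$ such that the following hold for every deterministic rule.*

1. *For $1\le s<n$ there is a nonsingular $n\times n$ matrix on which the rule has column count at most $s$ and $g\ge(1+n/s)^{cs}$.*
2. *For $2\le b\le n$ there is a nonsingular $n\times n$ matrix of frontwidth at most $b$ on which $g\ge\max(n,2^{c(b-1)})$.*

*Proof.* We first force $g\ge n$. At step $t<n$, present ones in row $t+1$ and in the single active row among $1,\dots,t$. The last active row has $x_j\in\{-1,1\}^n$, and we take $x_j^T$ as the last column. The column count is 1 and the frontwidth is 2. This proves part 1 for $s$ below any fixed $s_0$, provided that $c\le1/(2s_0)$.

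Let $\Delta=4r(r+1)$, and let $\mu$ be the largest multiple of $4r$ not exceeding $s/\Delta$. Choose $s_0$ so that $s\ge s_0$ implies $\mu\ge\max(\mu_0,s/(2\Delta))$.

A family of generation 0 consists of $\mu$ untouched rows, with $z$ equal to 1 on them, and has level 1. A family of generation $\ell+1$ is the union of the results of $4r$ applications of Lemma 5.2. Each application uses its own $r+1$ families of generation $\ell$, and all the blocks are disjoint.

Generation $\ell$ thus has size $\mu$ and level $2^{\ell\mu/(4r)}$, and it uses $\Delta^\ell\mu$ rows. Every column presented has at most $(r+1)\mu\le s$ nonzeros. Since $n/\mu\ge\Delta n/s>\Delta$, we can reach generation

$$\ell=\lfloor\log_\Delta(n/\mu)\rfloor\ge\tfrac12\log_\Delta(1+n/s).$$

Its level is at least $(1+n/s)^{cs}$ for an absolute $c>0$. This proves part 1.

For part 2, present $n-b$ unit vectors and then apply part 1 to the remaining $b$ rows, with $s=b-1$. This gives $g\ge2^{c(b-1)}$. Use this matrix or the first one, according to which bound is larger. □

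### 5.3. Tournament pivoting

**Theorem 5.4.** *Consider any deterministic method that reads the columns one at a time, holds at most $k+p$ of them after each step, and finally selects $k$ of those it holds. It may store arbitrary additional information, but it cannot recover a discarded column. Let $d=\lfloor k/(p+1)\rfloor\ge2$ and $n\ge2k$. There is a $k\times n$ matrix of rank $k$ for which the selected columns are dependent or have parameter $F\ge2^{c(d-1)}/d$.*

*Proof.* The strategy of Theorem 5.3, for order $d$ and $s=d-1$, works against every sequence of pivots. After $d-1$ columns it leaves one active row $j$ with $\|x_j\|_\infty\ge2^{c(d-1)}/d$.

Choose $p+1$ disjoint groups of $d$ coordinates, and first present all $k$ unit vectors. To *stop* means to complete the matrix with zero columns. We stop if the held columns ever have rank less than $k$, since the selection must then be dependent.

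Otherwise at least $d$ columns are held in each group. Some group has exactly $d$, and we call such a group *settled*. If we stop, an independent selection must contain all the held columns of a settled group.

We run the strategy separately in each group. Its active rows are the unit vectors still held, and its columns are multiplied by a large number $\Gamma$. The next column is always presented in a settled group. That group then has $d+1$ columns, and receives no more until one of them is discarded.

Suppose that a large column is discarded and the rank is preserved. The large columns of the group are independent, so the discarded one has a nonzero coefficient on some held unit vector. That coefficient is proportional to $\Gamma$. Only finitely many situations can arise, so for large $\Gamma$ it exceeds the claimed bound, and we stop.

Suppose instead that a unit vector $e_i$ is discarded. The large columns, restricted to the discarded coordinates, form a triangular matrix. The rank is therefore preserved only if $u_i\ne0$, and we treat $i$ as the pivot.

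After at most $2k$ columns in total, some settled group has completed its $d-1$ steps, and we stop. This group holds $d-1$ large columns and one unit vector $e_j$. The functional $x_j$ vanishes on the large columns and equals 1 on $e_j$. So the coefficient of $e_j$ in the column $e_l$ is $x_je_l$, and one of these has modulus at least $2^{c(d-1)}/d$. □

For $p=0$ this shows that the exponential in $k$ in Theorem 4.3 cannot be removed. In general, a bound on $F$ polynomial in $n$ requires $p+1=\Omega(k/\log n)$.

## 6. Conclusions and future work

In this paper we have shown that the loss in tournament pivoting need not compound along the tree. With $2k$ weighted survivors, the rank revealing bounds of QR and of LU_CRTP are polynomial for every reduction tree. For sparse LU factorization, weighted pivoting has polynomial growth when the column count or the frontwidth is bounded. Its dependence on both quantities is optimal, up to constant factors in the logarithm, among deterministic rules that do not look ahead.

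Several questions remain. The number of extra survivors needed for a polynomial one-pass bound lies between order $k/\log n$ and order $k$. We do not claim that the degree in Corollary 3.3 is optimal, and the constants in sections 4.2 and 5 are far from practical values. We have not carried out a rounding error analysis or numerical experiments.
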